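# Feints in Repeated Reachability Games with Action Misperception: Tight Bounds against a Perceptually Permissive Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In action deception, Player 1 (P1) holds private actions, and Player 2 (P2), unaware of them, plays optimally in the game he perceives. Kulkarni and Fu showed that this can win P1 one play of a reachability game that she would otherwise lose, and they left repeated play open. We determine the worst-case value of this deception in repeated play, allowing chance and simultaneous moves. We assume that P2 observes P1's actions, never forgets them, and always plays exactly optimally in his current perceptual game.

Let P1 have $k$ private actions, available at $n$ states, at each of which P2 has at most $m$ actions. Over all such games and all numbers of rounds, the supremum of her expected number of extra wins is

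- $\min\{n,k\}$ for $m=1$, which covers turn-based games;
- $(2+o(1))\,n\ln(k/n)$ as $k/n\to\infty$ for $m=2$;
- $\Theta(\min\{k,\ n^{2/m}k^{1-2/m}\})$, with absolute constants, for $m\ge3$.

Both the upper and the lower bounds hold however P2 chooses among his optimal actions. For $m\ge2$ the lower bounds use *feints*, private actions that P1 reveals only to steer P2's next choice.

## 1. Introduction

A reachability game is played on a graph by P1 (she), who tries to reach a goal, and P2 (he), who tries to stop her. Kulkarni and Fu (2020, 2021) study such games when P2 does not know some of P1's actions. He learns a private action when it is used. At all times he plays *perceptually permissive* actions, meaning those that are safe in the game he currently perceives.

For deterministic turn-based games, Kulkarni and Fu prove two results. Deception does not enlarge P1's sure winning region. It can enlarge her almost-sure winning region if P2 gives every permissive action positive probability. The first extension they propose is repeated play, in which an action revealed in one round stays known in later rounds.

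In this paper, we ask: *how many extra rounds can $k$ private actions win, over the whole interaction, against this opponent?* An extra win is one beyond what the value of the true game predicts. A private action surprises P2 only once, so there are at most $k$. The question is whether a game of fixed size can keep turning new private actions into extra wins.

The answer depends on how many choices P2 has at the moment of surprise. Call a state an *ambush state* if a private action is available there. Suppose that there are at most $n$ ambush states and that P2 has at most $m$ actions at each of them. The worst-case expected number of extra wins is as follows (Theorem 2).

| P2's actions at an ambush state | Extra wins |
|---|---|
| $m=1$ (includes all turn-based games) | $\min\{n,k\}$ |
| $m=2$ | $\Theta(n\ln(1+k/n))$, and $(2+o(1))\,n\ln(k/n)$ as $k/n\to\infty$ |
| $m\ge3$ | $\Theta(\min\{k,\ n^{2/m}k^{1-2/m}\})$ |

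The first row is elementary. It shows exactly how far the almost-sure advantage extends in the model of Kulkarni and Fu: each ambush state is worth at most one win. The other two rows are the main results. Once P2 must choose without seeing P1's move, a single ambush state can yield unboundedly many extra wins as $k$ grows. With two actions the growth is logarithmic, and with three it is of order $k^{1/3}$.

The lower bounds need no assumption on how P2 breaks ties, because P1 breaks them for him. Before using a strong private action, she reveals a weak one that pays slightly more exactly where the strong one pays less. P2 guards against the weak action and so exposes himself to the strong one.

All of these results concern the unaware opponent of Kulkarni and Fu. We make no claim about an opponent who suspects private actions and plays suboptimally in his perceptual game to hedge against them.

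### 1.1 Related Work

The information structure, the inference mechanism and the opponent model are those of Kulkarni and Fu (2020, 2021). Shi, Han and Fu (2023) extend action deception to concurrent stochastic games. They plan a one-time switch of strategy within a single play, against an opponent who runs a change detector. These papers give algorithms for a given game and do not bound the gain from repeated play.

In repeated games with incomplete information (Aumann & Maschler, 1995), the uninformed player has a prior over the possible games, whereas our P2 has none. Ahmadi, Blum, Chakarov and Dutz (2026) study repeated deception of learners who respond to action counts. Some of their examples also use tiny payoffs to decide the opponent's ties.

In a one-state game, P2 repeatedly minimizes the maximum of the linear functions he has seen. This is the iteration of Kelley's (1960) cutting-plane method, and it also underlies the double oracle algorithm (McMahan, Gordon & Blum, 2003). Exponential lower bounds are known for both (Nesterov, 2004, Section 3.3; Zhang & Sandholm, 2024). There, each new function is a best response, whereas P1 may reveal any action she likes. The standard upper bound for Kelley's method shows that the iterates are well separated (see Lan, 2022). Applied directly here, it gives only the exponent $1-1/m$.

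Our upper bounds borrow two ideas. One is to displace points along normal directions before comparing volumes, as in the approximation of convex bodies (Dudley, 1974; Bronshtein & Ivanov, 1975). The other is to use an integrated support function as a potential, as in nested convex body chasing (Bubeck, Klartag, Lee, Li & Sellke, 2020).

**Structure of this paper.** Sections 2 and 3 give the model and the problem. Sections 4 and 5 reduce the problem, in both directions, to an extremal question about sequences that we call ladders. Section 6 answers that question, Section 7 derives the main theorem, and Section 8 concludes.

## 2. Preliminaries

**Notation.** We write $\mathcal D(Y)$ for the set of distributions on a finite set $Y$, and $\Delta_m=\mathcal D(\{1,\dots,m\})$. The Euclidean, $\ell_1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$.

**Definition 1 (Concurrent Reachability Game).** A game $\mathcal G$ consists of

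- a finite set $S$ of states, with a non-terminal initial state $s_0$ and two terminal states, $\top$ (P1 wins) and $\bot$ (P1 loses);
- for each non-terminal state $s$, non-empty finite action sets $A_1(s)\subseteq A_1$ for P1 and $A_2(s)$ for P2;
- a distribution $T(s,a,b)\in\mathcal D(S)$ of the next state, for each $a\in A_1(s)$ and $b\in A_2(s)$.

The players choose their actions simultaneously. The game is *turn-based* if at every non-terminal state one of them has only a dummy action.

Let $X\subseteq A_1$ meet every $A_1(s)$. We write $\mathcal G(X)$ for the game in which P1 is restricted to $X$, and $\mathrm{val}_X(s)$ for the value of the probability of reaching $\top$ from $s$ in $\mathcal G(X)$. The *row* of an action $a\in A_1(s)$ is the vector
$$p^X_{s,a}(b)=\sum_{s'}T(s,a,b)(s')\,\mathrm{val}_X(s'),\qquad b\in A_2(s).$$
The value exists and satisfies
$$\mathrm{val}_X(s)=\min_{x\in\mathcal D(A_2(s))}\ \max_{a\in X\cap A_1(s)}\ p^X_{s,a}\cdot x \tag{1}$$
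at every non-terminal state (Everett, 1957; de Alfaro & Majumdar, 2004). Enlarging $X$ only adds strategies for P1. Hence $\mathrm{val}_X$ and $p^X_{s,a}$ are nondecreasing in $X$.

**Example 1 (Part A).** Consider a game with one non-terminal state and $\theta=1/100$. Each entry below is the probability of moving to $\top$; otherwise the game moves to $\bot$.

| | $L$ | $R$ |
|---|---|---|
| $a_0$ | $1/2$ | $1/2$ |
| $a_1$ | $0$ | $1$ |
| $a_2$ | $1/2+\theta$ | $1/2$ |

The value is at least $1/2$. It is at most $(1+\theta)/2$, since P2 can play uniformly.

## 3. Repeated Games with Private Actions

The game is played in *rounds*. A round starts at $s_0$. When it reaches a terminal state, the next round starts. Both players observe all past states and actions.

**Assumption 1 (Information Structure).** P1 knows the game. P2 initially knows a set $X_0\subseteq A_1$ of *public* actions, which meets every $A_1(s)$. The other actions are *private*. When P1 plays $a$, P2's perception changes from $X$ to $\eta(X,a)$, where
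$$X\cup\{a\}\subseteq\eta(X,a)\subseteq A_1,\qquad \eta(X,a)=X\ \text{ if } a\in X.$$
The perception carries over between rounds. P1 knows $X_0$ and the inference mechanism $\eta$.

The mechanism $\eta(X,a)=X\cup\{a\}$ is called *literal*.

**Definition 2 (Perceptually Permissive Strategy).** A mixed action of P2 is *permissive* at $(s,X)$ if it attains the minimum in (1). A strategy of P2 is permissive if, after every history, it selects a mixed action that is permissive for the current state and perception.

In a deterministic turn-based game, $\mathrm{val}_X$ is the indicator of P1's winning region in $\mathcal G(X)$. On P2's perceived winning region, Definition 2 then allows exactly the distributions over the perceptually permissive actions of Kulkarni and Fu.

Let $v^*=\mathrm{val}_{A_1}(s_0)$ be the value of the true game. For a pair of strategies, put
$$\mathsf{Gain}_N=\mathbb E[\text{number of wins among the first $N$ rounds}]-Nv^*.$$
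We do not require rounds to end. To let P1 abandon a round, add a public action leading to $\bot$; this changes neither the values nor the permissive actions.

For $n,m,k\ge1$, let $\mathcal C(n,m,k)$ be the class of games with at most $k$ private actions, at most $n$ ambush states, and at most $m$ actions of P2 at each ambush state. We do not restrict the other states.

**Definition 3 (Lifetime Value of Deception).**

- $\Gamma^+(n,m,k)$ is the supremum of $\mathsf{Gain}_N$ over games in $\mathcal C(n,m,k)$, inference mechanisms, strategies of P1, permissive strategies of P2, and $N$.
- $\Gamma^-(n,m,k)$ is the supremum, over games in $\mathcal C(n,m,k)$ with literal inference and over strategies of P1, of $\inf\liminf_{N\to\infty}\mathsf{Gain}_N$. The infimum is over the permissive strategies of P2.

Thus $\Gamma^+$ lets P2 break ties in P1's favor, while $\Gamma^-$ is what she can guarantee against every permissive opponent. Clearly $\Gamma^-\le\Gamma^+$.

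**Problem 1.** Determine $\Gamma^-(n,m,k)$ and $\Gamma^+(n,m,k)$.

**Example 1 (Part B).** Let $X_0=\{a_0\}$, with literal inference. If P1 never uses $a_2$, then a permissive P2 may play $L$ forever, and she gains nothing. Suppose instead that she opens with $a_2$, which wins with probability at least $1/2$. P2's only permissive action is now $R$, so $a_1$ wins the second round surely. Hence $\mathsf{Gain}_2\ge1/2-\theta$ against every permissive opponent. We call $a_2$ a *feint* and $a_1$ a *strike*.

## 4. From Repeated Games to Ladders

We start by recording what happens at one ambush state on the occasions when P2 is surprised there.

**Definition 4 (Ladder).** An *$m$-ladder* of length $K$ is a sequence $(x_t,v_t,p_t)_{t=1}^K$ with $x_t\in\Delta_m$, $p_t\in[0,1]^m$ and $0\le v_1\le\dots\le v_K\le1$, such that
$$r_t:=p_t\cdot x_t-v_t>0\quad\text{for all }t,\qquad p_t\cdot x_u\le v_u\quad\text{for all }t<u.$$
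Its *weight* is $\sum_t r_t$.

Intuitively, $x_t$ is P2's mixed action, $v_t$ is the value he perceives, and $p_t$ is the row that surprises him. The second condition says that he guards against this row from then on.

Let $R_m(K)$ be the supremum of the weights of $m$-ladders of length at most $K$, with $R_m(0)=0$. Put
$$\Lambda(n,m,k)=\max\Big\{\sum_{i=1}^nR_m(K_i)\ :\ K_1+\dots+K_n\le k\Big\}.$$
Since $r_t\le1$, we have $\Lambda(n,m,k)\le k$.

**Lemma 1.** $\Gamma^+(n,m,k)\le\Lambda(n,m,k)$.

*Proof.* Number the steps $t=1,2,\dots$ consecutively across rounds. At step $t$, let $s_t$ be the state, $X_t$ the perception, $x_t$ P2's mixed action, $a_t$ P1's action, and $s'_t$ the successor state before any restart. Then $X_{t+1}=\eta(X_t,a_t)$. Define
$$v_t=\mathrm{val}_{X_t}(s_t),\qquad p_t=p^{X_{t+1}}_{s_t,a_t},\qquad r_t=p_t\cdot x_t-v_t.$$
Given the history and $a_t$, the increment $D_t=\mathrm{val}_{X_{t+1}}(s_t')-v_t$ has expectation $r_t$.

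Fix $N$ and $H$, and stop at the end of round $N$ or after $H$ steps, whichever comes first. Within each round the increments telescope. A round starts at a perceived value of at most $v^*$. It stops at value $1$ if it is won, and at a nonnegative value otherwise. So the sum of the increments is at least the number of wins minus $Nv^*$. Whether step $t$ is taken is determined by the preceding history. Taking expectations and letting $H\to\infty$ therefore gives
$$\mathsf{Gain}_N\le\mathbb E\sum_t\max\{r_t,0\}.$$

We bound this sum on every play. If $a_t\in X_t$, then $X_{t+1}=X_t$, and $r_t\le0$ because $x_t$ is permissive. Hence every step with $r_t>0$ reveals a private action at an ambush state, and there are at most $k$ such steps.

Let $t<u$ be two such steps at the same state $s$. Then $a_t\in X_{t+1}\subseteq X_u$. By monotonicity, $v_t\le v_u$. By monotonicity and permissiveness,
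$$p_t\cdot x_u\le p^{X_u}_{s,a_t}\cdot x_u\le v_u.$$
So these steps at $s$ form an $m$-ladder, after padding the vectors with zeros if necessary. There are at most $n$ such ladders, of total length at most $k$. ∎

## 5. Synthesis of Feinting Strategies

Next, we turn any collection of ladders into a game. There are two obstacles. P2 need not choose the mixed actions $x_t$. Also, $r_t$ measures an advantage over the *perceived* value, which may lie far below the true value. Feints remove the first obstacle, and a gate in front of each ambush state removes the second.

**Lemma 2 (Feints).** Let $(x_t,v_t,p_t)_{t=1}^K$ be an $m$-ladder and let $\theta>0$. Define the feints
$$f_t(b)=v_t+\theta\,(t+1-p_t(b)),\qquad b=1,\dots,m,$$
and consider the list of rows $0,f_1,p_1,\dots,f_K,p_K$. For a row $q$ after the first, let $u$ be the value of the matrix game formed by the rows preceding $q$. Let $x$ be any optimal mixed action of the minimizer in that game. Then
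$$q\cdot x-u\ \ge\ \begin{cases}0&\text{if }q=f_t,\\ r_t-\theta(K+1)&\text{if }q=p_t.\end{cases}$$

*Proof.* For every $y\in\Delta_m$ we have $v_t+\theta t\le f_t\cdot y\le v_t+\theta(t+1)$. For $j<t$ we have $p_j\cdot x_t\le v_t$ and $f_j\cdot x_t\le v_j+\theta(j+1)\le v_t+\theta t$. So every row preceding $f_t$ pays at most $v_t+\theta t$ against $x_t$.

If $q=f_t$, it follows that $u\le v_t+\theta t\le f_t\cdot x$.

If $q=p_t$, then $f_t$ is a best row against $x_t$ among those preceding $q$. Therefore
$$f_t\cdot x\le u\le f_t\cdot x_t\le v_t+\theta(K+1).$$
By the definition of $f_t$, the inequality $f_t\cdot x\le f_t\cdot x_t$ means that $p_t\cdot x\ge p_t\cdot x_t=v_t+r_t$. The claim follows. ∎

**Theorem 1.** For all $n,m,k\ge1$,
$$\Gamma^+(n,m,k)\ \le\ \Lambda(n,m,k)\ \le\ \Gamma^-(n,m,2k).$$

*Proof.* The first inequality is Lemma 1. For the second, take at most $n$ non-empty $m$-ladders, of total length $K\le k$ and total weight $R$.

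Choose rational numbers $0<\delta<c<1/2$ and $\theta>0$ such that $\theta(K+1)$ is at most $c$ and at most every $r_t$. The map $\psi(z)=c+(1-2c)z$ then sends every entry of the rows in Lemma 2 into $[c,1]$. A *$z$-lottery* moves to $\top$ with probability $z$ and to $\bot$ otherwise.

*The game.* At $s_0$, P1 chooses a ladder $i$ by a public action and moves to its gate $g_i$. At $g_i$, all actions are public and the outcomes are as follows.

| | enter | stay |
|---|---|---|
| go | move to $s_i$ | move to $\bot$ |
| idle | $(c-\delta)$-lottery | $c$-lottery |

At the ambush state $s_i$, P2 has $m$ actions. P1 has one action for each row $q$ in the list that Lemma 2 assigns to ladder $i$. Against action $b$, it leads to a $\psi(q(b))$-lottery. Only the action for the row $0$ is public. The game belongs to $\mathcal C(n,m,2k)$, and we use literal inference.

*P2's behavior at a gate.* Let $u\in[c,1]$ be the perceived value of $s_i$. If P2 enters with probability $y$, he perceives that he concedes $\max\{yu,\ c-\delta y\}$. The first term increases strictly in $y$ and the second decreases strictly. So his unique permissive choice is
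$$y=\frac{c}{u+\delta}\in[c/2,1),\qquad\text{for which}\qquad c-\delta\le yu\le c.$$
Applying this to the true game shows that $v^*\le c$. Thus the perceived value of the gate is at least $v^*-\delta$, however wrong P2 is about $s_i$.

*P1's strategy.* In each round she chooses the first ladder whose list is unfinished and plays go. If $s_i$ is reached, she plays the next private action of its list. When all lists are finished, she plays an optimal strategy of the true game, which exists by backward induction.

*The gain.* Assign the bonus $0$ to each feint and the bonus $(1-2c)(r_t-\theta(K+1))\ge0$ to each strike $p_t$. The map $\psi$ preserves optimal mixed actions and multiplies differences by $1-2c$. By Lemma 2, an action with bonus $\beta$ therefore wins with probability at least $u+\beta$ when it is played.

Consider a round in which some list is unfinished and the next action has bonus $\beta$. Given the past, P1 wins it with probability at least
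$$y(u+\beta)\ge v^*-\delta+y\beta.$$
Here $y\beta$ is the expected bonus of the private action played in that round, counted as $0$ if none is played. Since $y\ge c/2$, the expected number of such rounds is at most $4K/c$, and all lists are finished almost surely. Every later round is won with probability at least $v^*$. Hence, against every permissive strategy,
$$\liminf_{N\to\infty}\mathsf{Gain}_N\ \ge\ (1-2c)\big(R-\theta K(K+1)\big)-4K\delta/c.$$
Choosing first $c$, and then $\theta$ and $\delta$, small enough brings the right side arbitrarily close to $R$. ∎

In terms of worst cases over games, Theorem 1 says that P2's choice among permissive actions is worth at most a factor of two in the number of private actions.

## 6. The Heaviest Ladders

It remains to estimate $R_m(K)$. All the upper bounds start from one inequality.

Fix a ladder of length $K\ge1$ and put $d=m-1$. Identify each $x_t$ with its first $d$ coordinates, so that $|x_t|_1\le1$. Define the *slope* $g_t\in[-1,1]^d$ by $g_t(i)=p_t(i)-p_t(m)$. Append the point $x_{K+1}=0\in\mathbb R^d$, with $v_{K+1}=1$. Then
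$$v_u-v_t-\lambda\,g_t\cdot(x_u-x_t)\ \ge\ \lambda r_t\qquad(t<u\le K+1,\quad 0\le\lambda\le1).\tag{2}$$
For $\lambda=1$, this restates that the row $p_t$ pays at most $v_u$ against $x_u$. For $\lambda=0$, it says that $v_t\le v_u$. Both sides are affine in $\lambda$, so it holds in between.

If $m=1$, then (2) gives $r_t\le v_{t+1}-v_t$. Hence
$$R_1(K)\le1.\tag{3}$$

### 6.1 Two Actions

**Lemma 3.** $R_2(K)\le2\ln K+4$ for all $K\ge1$.

*Proof.* Here $x_t\in[0,1]$ and $g_t\in[-1,1]$. Define
$$\varphi_t(g)=\min_{t\le u\le K+1}(v_u-gx_u),\qquad \Phi_t=\int_{1/K\le|g|\le1}\varphi_t(g)\,\frac{dg}{|g|}.$$
The function $\varphi_t$ is pointwise nondecreasing in $t$, and $\varphi_{K+1}(g)-\varphi_1(g)\le1+|g|$. Therefore $\Phi_{K+1}-\Phi_1\le2\ln K+2$.

Inequality (2) has two consequences:
$$\varphi_{t+1}(\lambda g_t)\ge\varphi_t(\lambda g_t)+\lambda r_t\quad(0\le\lambda\le1),\qquad r_t\le v_{t+1}-v_t+|g_t|.$$
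If $|g_t|\ge1/K$, they give
$$\Phi_{t+1}-\Phi_t\ \ge\ \int_{1/(K|g_t|)}^1\lambda r_t\,\frac{d\lambda}{\lambda}\ =\ r_t-\frac{r_t}{K|g_t|}\ \ge\ r_t-(v_{t+1}-v_t)-\frac1K.$$
If $|g_t|<1/K$, the last expression is at most $0$, so it is again a lower bound on $\Phi_{t+1}-\Phi_t$. Summing over $t$ proves the lemma. ∎

**Lemma 4.** $R_2(K)\ge2\ln K-O(\ln\ln K)$ as $K\to\infty$.

*Proof.* View a mixed action as a number $x\in[0,1]$ and a row as an affine function from $[0,1]$ to $[0,1]$. For large $K$, put
$$q=\lfloor\ln K\rfloor,\qquad Q=\Big\lfloor\frac{K}{4\ln^2K}\Big\rfloor,\qquad B=1+\frac1q.$$
Let $J$ be the largest integer with $B^J\le Q/(2q)$. Since $1/(2q)\le\ln B\le1/q$, we have
$$q\ln\frac{Q}{2q}-1\le J\le2q\ln K.$$
Let $y_j=B^{j-J}/2$ for $0\le j\le J$. Then $q/Q\le y_0<\dots<y_J=1/2$.

The ladder has one block for each level $v=i/Q$, where $i$ is an integer with $Q/q\le i<Q$. The blocks appear in increasing order of $v$. Each block first lists, for $j=0,\dots,J-1$, the triple with point $y_j$, level $v$ and row
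$$\ell_j(x)=v+\frac1Q\Big(1-\frac{x}{y_{j+1}}\Big).$$
It then lists, in the same order, the mirror images of these triples under $x\mapsto1-x$.

We check that this is a ladder. On $[0,1]$ we have $0\le v-1/q\le\ell_j\le v+1/Q\le1$. So the rows are valid, and they never exceed the level of a later block. Every later point of the same block is at least $y_{j+1}$, and there $\ell_j\le v$. The same argument, with $1-x$ in place of $x$, applies to the mirror images.

Each triple has $r=(1-1/B)/Q=1/(Q(q+1))$. The length is at most $2JQ\le K$. There are at least $Q(1-1/q)-1$ blocks, so the weight is at least
$$\frac{2J}{q+1}\Big(1-\frac1q-\frac1Q\Big)\ \ge\ 2\ln K-O(\ln\ln K).\qquad∎$$

### 6.2 Three or More Actions

For the upper bound, we replace the linear functions of Lemma 3 by paraboloids. Each triple then raises the potential on a thin tube around its slope direction.

**Lemma 5.** $R_m(K)\le6402\,K^{1-2/m}$ for all $m\ge3$ and $K\ge1$.

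*Proof.* Let $h_t=|g_t|_\infty\le1$. By (2), $r_t\le v_{t+1}-v_t+2h_t$. An index with $r_t>4h_t$ therefore has $r_t\le2(v_{t+1}-v_t)$, and these indices contribute at most $2$ to the weight.

Partition the other indices into the sets
$$I_h=\{t:\ h/2<h_t\le h,\ \ r_t\le4h_t\},\qquad h=1,\tfrac12,\tfrac14,\dots$$
Fix $h$ and put $\kappa=hd$. For $z\in\mathbb R^d$, define
$$P_u(z)=v_u+\frac\kappa2|z-x_u|^2,\qquad\varphi_t(z)=\min_{t\le u\le K+1}P_u(z).$$
Again $\varphi_t$ is pointwise nondecreasing in $t$. On $\Omega=\{z:|z|_1\le4\}$ we have $\varphi_1\ge0$ and $\varphi_{K+1}\le1+8\kappa\le9d$. The volume of $\Omega$ is $8^d/d!$, which is at most $22^dd^{-d}$.

For $t\in I_h$, choose a coordinate $i$ with $|g_t(i)|=h_t$. Put $\rho=d^{-1}\sqrt{r_t/(2h)}$ and define the tube
$$U_t=\Big\{x_t+\frac\lambda\kappa\,g_t+e\ :\ \tfrac12\le\lambda\le1,\ \ |e|_\infty\le\rho,\ \ e(i)=0\Big\}.$$
Its points have $\ell_1$-norm at most $1+1+\sqrt2<4$, so $U_t\subseteq\Omega$. It is a parallelepiped of volume
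$$\frac{h_t}{2\kappa}(2\rho)^{d-1}\ \ge\ \frac{d^{-d}}4\Big(\frac{2r_t}h\Big)^{(d-1)/2}.$$

Let $z=x_t+\lambda g_t/\kappa+e\in U_t$, let $u>t$, and write $w=x_u-x_t$. Then
$$P_u(z)-P_t(z)=\big(v_u-v_t-\lambda g_t\cdot w\big)+\kappa\Big(\frac{|w|^2}2-w\cdot e\Big)\ \ge\ \lambda r_t-\frac\kappa2|e|^2\ \ge\ \frac{r_t}4.$$
The first inequality uses (2) and completes the square. The second uses $\lambda\ge1/2$ and $\kappa|e|^2\le\kappa d\rho^2=r_t/2$. Consequently $\varphi_{t+1}\ge\varphi_t+r_t/4$ on $U_t$.

Integrating over $\Omega$ and summing over $t$ gives
$$\sum_{t\in I_h}\frac{r_t}4\cdot\frac{d^{-d}}4\Big(\frac{2r_t}h\Big)^{(d-1)/2}\ \le\ 9d\cdot22^d\,d^{-d}.$$
Since $(d+1)/2=m/2$, this reads
$$\sum_{t\in I_h}r_t^{m/2}\le144\,d\cdot22^d\,(h/2)^{(d-1)/2}.$$
Because $d\ge2$, the factors $(h/2)^{(d-1)/2}$ sum over $h$ to less than $5/2$. So the sum of $r_t^{m/2}$ over all the sets $I_h$ is at most $360\,d\cdot22^d\le80^m$. By Hölder's inequality, these indices contribute at most $80^2K^{1-2/m}$ to the weight. ∎

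For the lower bound, we place well-separated points on a stack of parallel paraboloids and cut them off one layer at a time.

**Lemma 6.** $R_m(K)\ge K^{1-2/m}/190$ for all $m\ge3$ and $K\ge1$.

*Proof.* Put $D=m-2$ and $L=\lceil18K^{2/m}\rceil\le19K^{2/m}$. Let $Z$ be a maximal set of rational points of $[0,1]^D$ whose pairwise squared distances are at least $D/L$. The closed balls of radius $\sqrt{D/L}$ around the points of $Z$ cover the cube. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$, and $2\pi e<18$. Hence $|Z|\ge(L/18)^{D/2}$, and
$$L\,|Z|\ge(L/18)^{m/2}\ge K.$$

For $z\in Z$ and $\tau\in\{0,\dots,L-1\}$, put
$$w=\frac{|z|^2}D+\frac\tau L\in[0,2],\qquad\alpha=\frac{\tau+1}L-\frac{|z|^2}D\in[-1,1].$$
Define
$$x(z,\tau)=\Big(\frac{z_1}{2D},\dots,\frac{z_D}{2D},\ \frac w4,\ \ast\Big)\in\Delta_m,$$
where the last coordinate makes the sum $1$, and
$$q(z,\tau)=(\alpha+4z_1,\dots,\alpha+4z_D,\ \alpha-4,\ \alpha)\in[-5,5]^m.$$
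Expanding the inner product gives
$$q(z,\tau)\cdot x(z',\tau')=\frac{1+\tau-\tau'}L-\frac{|z-z'|^2}D.$$
This equals $1/L$ when the two pairs coincide. It is at most $0$ when $\tau'>\tau$, and also when $\tau'=\tau$ and $z'\ne z$.

Order the pairs by increasing $\tau$ and keep the first $K$. To each pair assign the point $x(z,\tau)$, the level $1/2$, and the row with entries $\frac12+\frac1{10}q(z,\tau)(b)$. The result is an $m$-ladder of weight $K/(10L)\ge K^{1-2/m}/190$. ∎

## 7. The Lifetime Value of Deception

We can now solve Problem 1.

**Theorem 2.** Let $n,m,k\ge1$, and let $\Gamma$ be either $\Gamma^-$ or $\Gamma^+$.

1. $\Gamma(n,1,k)=\min\{n,k\}$.
2. $\Gamma(n,2,k)=\Theta(n\ln(1+k/n))$. As $k/n\to\infty$, uniformly in $n$,
$$\Gamma(n,2,k)=2n\ln(k/n)+O(n\ln\ln(k/n)).$$
3. For $m\ge3$, with $M=\min\{k,\ n^{2/m}k^{1-2/m}\}$,
$$M/760\ \le\ \Gamma(n,m,k)\ \le\ 6402\,M.$$

*Proof.* **Upper bounds.** Lemma 1 gives $\Gamma^+\le\Lambda\le k$. By (3), $\Lambda(n,1,k)\le n$. By Lemmas 3 and 5 and concavity,
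$$\Lambda(n,2,k)\le n\big(2\ln(1+k/n)+4\big),\qquad\Lambda(n,m,k)\le6402\,n\,(k/n)^{1-2/m}\quad(m\ge3).$$
These bounds, together with the bound $k$ when $k<n$, give all the upper estimates.

**Lower bound for $m=1$.** Let $j=\min\{n,k\}$ and let $\delta\in(0,1)$ be rational. Consider the following turn-based game.

- At $s_0$, P1 chooses one of the states $g_1,\dots,g_j$.
- At $g_i$, P2 either enters $s_i$ or takes a $\delta$-lottery.
- At $s_i$, P1 has a public action leading to $\bot$ and a private action $a_i$ leading to $\top$.

Here $v^*=\delta$. While $a_i$ is hidden, entering is the only permissive action at $g_i$. So P1 wins round $i$ by choosing $g_i$ and $a_i$, for each $i\le j$. She wins every later round with probability at least $\delta$. Her gain is at least $j(1-\delta)$ for all $N\ge j$. Letting $\delta\to0$ proves part 1.

**Lower bounds for $m\ge2$.** The classes $\mathcal C(n,m,k)$ grow with $m$, so $\Gamma^-(n,m,k)\ge\min\{n,k\}$. For $k\ge2n$, Theorem 1 also gives
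$$\Gamma^-(n,m,k)\ge n\,R_m(\lfloor k/(2n)\rfloor),\qquad\text{where}\quad\lfloor k/(2n)\rfloor\ge k/(4n).$$
Part 2 follows from Lemma 4 when $k/n$ is large, and from the bound $\min\{n,k\}$ when $k/n$ is bounded. Part 3 follows from Lemma 6 when $k\ge2n$. When $k<2n$, it follows from $\min\{n,k\}\ge k/2\ge M/2$. ∎

In particular, a constant fraction of an extra win per private action is attainable as long as $k\le2^mn$.

The lower-bound games have at most $2n+3$ states, and their rounds last at most three steps. Their use of chance is inessential.

**Proposition 1.** Theorem 2 remains true for concurrent games with deterministic transitions.

*Proof.* The rows and levels in Lemmas 4 and 6 are rational. So all the lotteries in a lower-bound game have a common denominator $C$. Add states $w_1,\dots,w_{C-1}$, and put $w_0=\bot$ and $w_C=\top$. At $w_i$, for $0<i<C$, both players choose a bit by public actions. The game moves to $w_{i+1}$ if the bits agree and to $w_{i-1}$ otherwise.

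Either player can make this a fair random walk by playing uniformly. Hence $w_i$ has value $i/C$ under every perception. By playing uniformly, P1 ends the round almost surely and wins it with probability exactly $i/C$. We may therefore replace each $(i/C)$-lottery by a move to $w_i$. This adds no ambush state and no private action. ∎

Finally, we return to the original setting of Kulkarni and Fu.

**Corollary 1.** Consider a deterministic turn-based game in $\mathcal C(n,1,k)$ whose initial state is winning for P2 in the true game. Against any permissive opponent, the expected total number of rounds won by P1 is at most $\min\{n,k\}$.

For all $n,k\ge1$, there is such a game, with literal inference, in which she wins $\min\{n,k\}$ rounds almost surely against every permissive opponent whose choice depends only on the state and his perception and gives each permissive action positive probability.

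*Proof.* Here $v^*=0$, so the upper bound is Theorem 2(1). For the lower bound, take the game used for $m=1$ in Theorem 2, and replace each $\delta$-lottery by a move back to $s_0$ within the same round. P2 wins the true game by never entering. While $a_i$ is hidden, however, both of his actions at $g_i$ are permissive. In round $i\le\min\{n,k\}$, P1 keeps choosing $g_i$. P2 enters almost surely, and she wins with $a_i$. ∎

## 8. Conclusion

We have determined the worst-case value of action deception in repeated reachability games against a perceptually permissive opponent who never forgets. In turn-based games, each ambush state is worth at most one extra win, and this is tight. With simultaneous moves, the worst-case value is unbounded in the number of private actions. It grows logarithmically when P2 has two actions at each ambush state, and with exponent $1-2/m$ when he has $m\ge3$. In the games we construct, feints let P1 attain these rates against every permissive opponent.

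Three questions remain. The leading constant is determined for $m\le2$ but not for $m\ge3$. Our feints exploit exact optimality, and it would be useful to know the rates when P2 tolerates a fixed error in (1). Finally, our bounds are worst cases over games, and they leave open the complexity of computing the best order of revelation in a given game.
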